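\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cac}{\mathcal C}
\newcommand{\ck}{\mathcal K}
\newcommand{\ct}{\mathcal T}
\newcommand{\id}{\mathrm{id}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof for a rough HJB equation]{A Short Proof of Existence and Uniqueness for the Rough HJB Equation of Pathwise Relaxed Control}
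\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Chakraborty, Honnappa and Tindel: the value of a pathwise relaxed control problem is the unique rough viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation. The noise is a geometric $\al$-H\"older rough path with $1/3<\al<1$, and its coefficient is uncontrolled and of class $\cac_b^{1,3}$. The drift and the rewards are bounded and continuous, and the drift and the running reward are Lipschitz in the state. Controls are measurable with values in a compact set, and solutions are sought among continuous functions. In place of the rough flow we use a change of variables close to the identity, built by an elementary averaging recursion. It turns the state equation into a Lipschitz ordinary differential equation, and it supplies the rough test functions needed for uniqueness.
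\end{abstract}

\maketitle

\section{Introduction}

This note deals with the pathwise relaxed control problem studied by Chakraborty, Honnappa and Tindel in \cite{CHT}. One is given a rough path $\zeta$ and a compact set $\ck$ of probability measures on a space $U$ of actions. A control is a measurable path $\ga:[0,T]\to\ck$, and the state started from $y\in\R^m$ at time $s$ solves
\begin{equation}\label{eq:rde}
x_t=y+\int_s^t B(r,x_r,\ga_r)\,dr+\int_s^t\si(r,x_r)\,d\zeta_r ,
\end{equation}
where typically $B(r,y,\pi)=\int_U b(r,y,a)\,\pi(da)$. For a running reward $F$ and a terminal reward $G$, the value of the problem is
\begin{equation}\label{eq:V}
V(s,y)=\sup_{\ga}\Big\{\int_s^T F(r,x_r,\ga_r)\,dr+G(x_T)\Big\}.
\end{equation}
Setting $H(t,y,\pi,p)=p\cdot B(t,y,\pi)+F(t,y,\pi)$, the corresponding HJB equation reads
\begin{equation}\label{eq:hjb}
dv(t,y)+\sup_{\pi\in\ck}H(t,y,\pi,\nabla v(t,y))\,dt+\nabla v(t,y)\cdot\si(t,y)\,d\zeta_t=0,
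\qquad v(T,\cdot)=G.
\end{equation}
The main result of \cite{CHT} (Theorems 4.14 and 4.22 of its first version) is that, for $\si\in\cac_b^{1,3}$, equation \eqref{eq:hjb} has exactly one rough viscosity solution, namely $V$. This result underlies the study of reinforcement learning in rough environments in \cite{ACHT}.

Pathwise viscosity solutions go back to Lions and Souganidis \cite{LS98}. In \cite{CFO,DFG}, solutions of equations like \eqref{eq:hjb} are defined as limits along smooth approximations of $\zeta$. The intrinsic definition used in \cite{CHT}, and here, relies on test functions which solve a rough transport equation, in the manner of \cite{GTT}. The method common to these works is to remove the noise by composing with the flow of $dx=\si\,d\zeta$. One then has to solve rough differential equations, differentiate their flow twice, control its inverse, and apply a comparison theorem for deterministic equations. In the intrinsic setting one also needs composition rules for function-valued controlled paths. This route has a cost in regularity as well. The standard criterion for a $\cac^2$ flow \cite[Chapter 11]{FV} asks for more than $1+1/\al$ derivatives of $\si$, which $\cac_b^{1,3}$ does not provide when $\al\le1/2$.

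Our starting point is that the flow is not needed. A change of variables which removes the noise may be allowed to create an ordinary drift, and such a change of variables is much easier to construct. The proof has three parts.

\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\roman*)}]
\setlength\itemsep{.05in}
\item By repeated averaging of a one-step scheme we build maps $\Xi_t$ which stay close to the identity together with three derivatives (Proposition~\ref{prop:chart}). Convergence comes from the identity $(P-1)(P+1)=P^2-1$.
\item In the variable $z=\Xi_t(x)$, equation \eqref{eq:rde} is an ordinary differential equation with Lipschitz coefficients (Proposition~\ref{prop:ode}). Moreover, smooth compactly supported functions of $(t,\Xi_t)$ are rough test functions (Lemma~\ref{lem:rich}).
\item Dynamic programming shows that $V$ is a solution (Theorem~\ref{thm:exist}). One lemma on polygonal trajectories, applied twice, places every subsolution below $V$ and every supersolution above it (Theorem~\ref{thm:main}).
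\end{enumerate}

The tools are elementary calculus, the Cauchy-Lipschitz theorem and Gronwall's lemma. We quote no theorem on rough differential equations, rough flows or viscosity solutions. Our assumptions are Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coef}, and in particular $\si$ is only $\cac_b^{1,3}$. As in the revised version of \cite{CHT}, controls are measurable and $F$ is continuous in time. We also ask solutions to be continuous rather than controlled by $\zeta$. Remark~\ref{rem:statement} shows by examples that the first version of the statement needs these three corrections.

Several ideas below are borrowed. The description of solutions by a one-step expansion is Davie's \cite{Davie}, and Lemma~\ref{lem:almost} is the $\cac^1$-approximate flow property of Bailleul \cite{Bailleul}. Comparing consecutive dyadic scales is the mechanism of the sewing lemma \cite{FdLP}. The use of a map close to the identity to trade a singular term for a regular one is familiar from Zvonkin's transformation \cite{Zvonkin}. Lemma~\ref{lem:opt} is a known type of optimality principle \cite{LS85,Soravia}, and our proof adapts the trajectory constructions of \cite{CLSW,Sussmann}. To our knowledge, Proposition~\ref{prop:chart} and its use as a substitute for the flow are new.

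Section~\ref{sec:rough} lists the assumptions and introduces the one-step scheme. Section~\ref{sec:rde} constructs the change of variables and solves \eqref{eq:rde}. Section~\ref{sec:hjb} treats equation \eqref{eq:hjb}.

\begin{notation}
For times $s\le t$ we write $h=t-s$ and $\delta f_{st}=f_t-f_s$. Repeated indices are summed. For a function on $\R^m$ and $j\le3$, we denote by $\|f\|_j$ the sum of the supremum norms of its derivatives of order $0,\dots,j$, measured in operator norm. When $j=3$, the last term means the Lipschitz constant of $\nabla^2f$. The symbol $O_j(\ep)$ stands for a function with $\|\cdot\|_j\le c\,\ep$, where the generic constant $c$ does not depend on the times involved. The space $\cac_b^{0,1}$ consists of the functions of $(t,y)$ which are bounded and continuous together with their gradient in $y$. The space $\cac^{\al,2}$ consists of the paths $t\mapsto\psi_t$ which are $\al$-H\"older with values in $\cac^2(D)$ for every closed ball $D\subset\R^m$.
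\end{notation}

\section{Rough path preliminaries}\label{sec:rough}

\subsection{Standing assumptions}
The following two hypotheses are in force throughout the note.

\begin{hypothesis}\label{hyp:zeta}
For some $\al\in(1/3,1)$, the path $\zeta:[0,T]\to\R^d$ and its second level $\zeta^2$ satisfy $|\delta\zeta_{st}|\le ch^\al$ and $|\zeta^2_{st}|\le ch^{2\al}$. For $s\le u\le t$ we have
\begin{equation}\label{eq:chen}
\zeta^{2;kl}_{st}=\zeta^{2;kl}_{su}+\zeta^{2;kl}_{ut}+\delta\zeta^k_{su}\,\delta\zeta^l_{ut},
\qquad
\zeta^{2;kl}_{st}+\zeta^{2;lk}_{st}=\delta\zeta^k_{st}\,\delta\zeta^l_{st}.
\end{equation}
\end{hypothesis}

\begin{hypothesis}\label{hyp:coef}
The coefficient $\si:[0,T]\times\R^m\to\R^{m\times d}$ is in $\cac_b^{1,3}$, that is, $\si$, $\partial_t\si$ and the space derivatives of $\si$ up to order three are bounded and continuous. The set $\ck$ is a nonempty compact metric space. The functions $B$ and $F$ are bounded and continuous on $[0,T]\times\R^m\times\ck$, and Lipschitz in the space variable uniformly in the other two. The function $G$ is bounded and continuous.
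\end{hypothesis}

In \cite{CHT}, the set $\ck$ is compact for the Wasserstein distance $W_2$ and $B=\int_U b\,d\pi$, where $b$ is bounded, continuous in $t$ and Lipschitz in $(y,a)$. Then $B$ is continuous in $t$ and uniformly Lipschitz in $(y,\pi)$, so this case is covered.

We fix any $\ka\in(1/3,1/2]$ with $\ka\le\al$ and set $\beta=\ka+2/3$. Observe that
\[
1<\beta\le\min\{3\ka,\ 2\ka+1/3,\ 1+\ka\}.
\]
We write $\si^k_s$ for the $k$-th column of $\si(s,\cdot)$, and $L^k_s=\si^k_s\cdot\nabla$.

Rough integrals enter only through their defining expansion \cite{Gubinelli}. A path $Y$ is controlled by $\zeta$ if $\delta Y^k_{st}=Y^{kl}_s\,\delta\zeta^l_{st}+O(h^{2\ka})$ for some $\ka$-H\"older paths $Y^{kl}$. Its integral is then the increment of a path, and satisfies
\begin{equation}\label{eq:int}
\int_s^tY^k_r\,d\zeta^k_r=Y^k_s\,\delta\zeta^k_{st}+Y^{kl}_s\,\zeta^{2;lk}_{st}+O(h^{3\ka}),
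\end{equation}
with a constant depending only on the preceding bounds. A path whose increments are $O(h^\beta)$ is constant. Hence \eqref{eq:int} still characterizes the integral if the remainder is replaced by $O(h^\beta)$.

\subsection{The one-step scheme}
We shall use two bounds on compositions. If $\|\mu-\id\|_3$ and $\|\nu-\id\|_3$ are at most $M$, then with $c=c(M)$,
\begin{align}
\|f\circ\mu\|_j&\le(1+c\|\mu-\id\|_3)\,\|f\|_j, && j\le3,\label{eq:comp1}\\
\|f\circ\mu-f\circ\nu\|_j&\le c\,\|\nabla f\|_j\,\|\mu-\nu\|_j, && j\le2.\label{eq:comp2}
\end{align}
The first is the chain rule. The second follows from $f\circ\mu-f\circ\nu=\int_0^1\nabla f(\nu+r(\mu-\nu))(\mu-\nu)\,dr$.

Let $\varrho_\ep$ be a standard mollifier of width $\ep$ on $\R^m$. Set $\mu_{ss}=\id$ and, for $s<t$,
\[
\mu_{st}=\id+\si^k_s\,\delta\zeta^k_{st}+\big(\varrho_{h^\al}*L^k_s\si^l_s\big)\,\zeta^{2;kl}_{st}.
\]
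This map and its first two space derivatives are continuous in $(s,t,y)$. Since $L^k_s\si^l_s=O_2(1)$, its mollification is $O_3(h^{-\al})$ and differs from it by $O_1(h^\al)$. Therefore
\begin{equation}\label{eq:mu}
\mu_{st}=\id+O_3(h^\al),\qquad
\mu_{st}=\id+\si^k_s\,\delta\zeta^k_{st}+L^k_s\si^l_s\,\zeta^{2;kl}_{st}+O_1(h^{3\al}).
\end{equation}
Taylor's formula with integral remainder then gives
\begin{equation}\label{eq:taylor}
f\circ\mu_{st}=f+L^k_sf\,\delta\zeta^k_{st}+O_1(h^{2\al})\qquad\text{whenever } f=O_3(1).
\end{equation}

\begin{lemma}\label{lem:almost}
For $s\le u\le t$, the difference $\mu_{ut}\circ\mu_{su}-\mu_{st}$ is both $O_1(h^\beta)$ and $O_2(h^\al)$.
\end{lemma}

\begin{proof}
Both maps are $\id+O_3(h^\al)$, which gives the second bound. For the first, the interpolation inequality $\|f\|_j\le c\|f\|_0^{1-j/3}\|f\|_3^{j/3}$ shows that $\si_u-\si_s$ is $O_1(h^{2/3})$ and $O_2(h^{1/3})$. Together with \eqref{eq:comp1}, \eqref{eq:comp2} and \eqref{eq:taylor}, this yields
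\[
\si^l_u\circ\mu_{su}=\si^l_s+L^k_s\si^l_s\,\delta\zeta^k_{su}+O_1(h^{2/3}),
\qquad
(L^k_u\si^l_u)\circ\mu_{su}=L^k_s\si^l_s+O_1(h^{1/3}).
\]
Hence, by \eqref{eq:mu},
\[
\mu_{ut}\circ\mu_{su}=\id+\si^k_s\,\delta\zeta^k_{st}
+L^k_s\si^l_s\big(\zeta^{2;kl}_{su}+\zeta^{2;kl}_{ut}+\delta\zeta^k_{su}\,\delta\zeta^l_{ut}\big)+O_1(h^\beta),
\]
and the first relation in \eqref{eq:chen} concludes the proof.
\end{proof}

\section{The state equation}\label{sec:rde}

\subsection{A change of variables}
The next proposition replaces the theory of rough flows in our argument.

\begin{proposition}\label{prop:chart}
There exist $\Xi,g:[0,T]\times\R^m\to\R^m$, with $g\in\cac_b^{0,1}$, such that
\begin{gather}
\|\Xi_t-\id\|_3\le1/2,\qquad \delta\Xi_{st}=O_2(h^\al),\label{eq:chart1}\\
\Xi_t\circ\mu_{st}-\Xi_s=\int_s^tg_r\circ\mu_{sr}\,dr+O_1(h^\beta).\label{eq:chart2}
\end{gather}
\end{proposition}

\begin{proof}
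For $0\le s\le t<\infty$ set $P_{st}f=f\circ\mu_{s\wedge T,\,t\wedge T}$, and let $\tau_n=2^{-n}$. Start from $X^N_t=\id$ for all $t\ge0$, where $N$ is chosen below. For $n\ge N$ define
\begin{gather*}
X^{n+1}_t=\frac12\Big(X^n_t+P_{t,t+\tau_{n+1}}X^n_{t+\tau_{n+1}}\Big),\\
\Xi^n_t=\frac1{\tau_n}\int_t^{t+\tau_n}P_{tr}X^n_r\,dr,
\qquad
g^n_t=\frac1{\tau_n}\Big(P_{t,t+\tau_n}X^n_{t+\tau_n}-X^n_t\Big).
\end{gather*}

\noindent\emph{Step 1: Uniform bounds.}
Write $f\circ\mu-\id=(f-\id)\circ\mu+(\mu-\id)$. Then \eqref{eq:comp1} and \eqref{eq:mu} give
\[
1+\|P_{st}f-\id\|_3\le(1+ch^\al)\,(1+\|f-\id\|_3).
\]
Each dyadic scale is used only once in the recursion, and $\sum_{n\ge N}\tau_n^\al\le c\tau_N^\al$. Thus $\|X^n_t-\id\|_3$ and $\|\Xi^n_t-\id\|_3$ are at most $\exp(c\tau_N^\al)-1$, with $c$ independent of $n$ and $N$. We fix $N$ so that this is at most $1/2$.

Let $E_n$ denote any term which is both $O_1(\tau_n^\beta)$ and $O_2(\tau_n^\al)$, with constants independent of $n$. By Lemma~\ref{lem:almost} and \eqref{eq:comp2},
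\begin{equation}\label{eq:PP}
P_{su}P_{ut}X^n_t=P_{st}X^n_t+E_n\qquad\text{for } s\le u\le t\le s+2\tau_n.
\end{equation}

\noindent\emph{Step 2: Convergence.}
Write $\tau=\tau_{n+1}$, insert the definition of $X^{n+1}$ and apply \eqref{eq:PP}. We get
\begin{align*}
\Xi^{n+1}_t&=\frac1{2\tau}\int_t^{t+\tau}\big(P_{tr}X^n_r+P_{tr}P_{r,r+\tau}X^n_{r+\tau}\big)\,dr=\Xi^n_t+E_n,\\
g^{n+1}_t&=\frac1{2\tau}\big(P_{t,t+\tau}P_{t+\tau,t+2\tau}X^n_{t+2\tau}-X^n_t\big)=g^n_t+\tau_n^{-1}E_n,
\end{align*}
where the two terms $P_{t,t+\tau}X^n_{t+\tau}$ have cancelled in the second line. Since $\al<1<\beta$, summing geometric series produces limits $\Xi$ and $g$ with
\begin{equation}\label{eq:rates}
\Xi_t=\Xi^n_t+E_n,\qquad g_t=g^n_t+O_1(\tau_n^{\beta-1}),\qquad g^n_t=O_2(\tau_n^{\al-1}).
\end{equation}
The bound $\|\Xi^n_t-\id\|_3\le1/2$ passes to the limit. Each $g^n$ lies in $\cac_b^{0,1}$, and hence so does $g$.

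\smallskip
\noindent\emph{Step 3: Time increments.}
For $h>\tau_N$ the remaining claims follow from boundedness. Otherwise pick $n\ge N$ with $\tau_n/2<h\le\tau_n$. Two applications of \eqref{eq:PP} give
\begin{align*}
P_{st}\Xi^n_t-\Xi^n_s
&=\frac1{\tau_n}\Big(\int_t^{t+\tau_n}-\int_s^{s+\tau_n}\Big)P_{sr}X^n_r\,dr+E_n\\
&=\frac1{\tau_n}\int_s^t\big(P_{s,r+\tau_n}X^n_{r+\tau_n}-P_{sr}X^n_r\big)\,dr+E_n
=\int_s^tP_{sr}g^n_r\,dr+E_n .
\end{align*}
Combine this with \eqref{eq:rates} and \eqref{eq:comp1}. In the norm $\|\cdot\|_1$ we obtain \eqref{eq:chart2}. In the norm $\|\cdot\|_2$ we obtain $P_{st}\Xi_t-\Xi_s=O_2(h^\al)$. Since $P_{st}\Xi_t-\Xi_t=O_2(h^\al)$ by \eqref{eq:comp2}, relation \eqref{eq:chart1} follows.
\end{proof}

\begin{remark}
For additive noise, with $\zeta$ frozen after time $T$, the construction gives $\Xi_t(y)=y-\zeta_t+\tau_N^{-1}\int_t^{t+\tau_N}\zeta_r\,dr$. Only the fast oscillations of $\zeta$ are removed, and the rest becomes the drift $g$.
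\end{remark}

By \eqref{eq:chart1}, the map $\Xi_t-\id$ is a $\frac12$-contraction. Hence $\Xi_t$ is a bijection of $\R^m$, and
\begin{equation}\label{eq:inv}
|\Xi_t^{-1}(z)-\Xi_s^{-1}(z')|\le2|z-z'|+ch^\al .
\end{equation}
In particular $(t,y)\mapsto(t,\Xi_t(y))$ is a homeomorphism of $[0,T]\times\R^m$. For $z=\Xi_t(y)$ we set
\[
\hat B(t,z,\pi)=g_t(y)+\nabla\Xi_t(y)\,B(t,y,\pi),\qquad \hat F(t,z,\pi)=F(t,y,\pi).
\]
These functions are bounded, continuous and uniformly Lipschitz in $z$. We also set $\hat G=G\circ\Xi_T^{-1}$.

\subsection{Reduction to an ordinary differential equation}
In \cite{CHT}, a solution of \eqref{eq:rde} is a controlled path with $\delta x_{st}=\si^k_s(x_s)\,\delta\zeta^k_{st}+O(h^{2\ka})$. The integrand $Y^l_r=\si^l_r(x_r)$ is then controlled, with $Y^{lk}_r=L^k_r\si^l_r(x_r)$. In view of \eqref{eq:int} and \eqref{eq:mu}, the solutions are exactly the continuous paths, with the given initial condition, such that for all $s\le t$ in their interval of definition
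\begin{equation}\label{eq:davie}
x_t=\mu_{st}(x_s)+\int_s^tB(r,x_r,\ga_r)\,dr+O(h^\beta).
\end{equation}

\begin{proposition}\label{prop:ode}
Let $\ga$ be a control.
\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\arabic*)}]
\item Let $\psi\in\cac^{\al,2}$ and $\dot\psi\in\cac_b^{0,1}$ satisfy, locally uniformly in space,
\begin{equation}\label{eq:M}
\psi_t\circ\mu_{st}-\psi_s=\int_s^t\dot\psi_r\,dr+O(h^\beta).
\end{equation}
Then along every solution $x$ of \eqref{eq:rde} we have
\begin{equation}\label{eq:chain}
\psi_t(x_t)=\psi_s(x_s)+\int_s^t\big[\dot\psi_r(x_r)+\nabla\psi_r(x_r)\cdot B(r,x_r,\ga_r)\big]\,dr .
\end{equation}
\item A path $x$ solves \eqref{eq:rde} if and only if $z_t=\Xi_t(x_t)$ solves, in integral form,
\begin{equation}\label{eq:ode}
\dot z_t=\hat B(t,z_t,\ga_t).
\end{equation}
Thus \eqref{eq:rde} has a unique solution for each initial condition, and $|\delta x_{st}|\le ch^\al$ with $c$ independent of the control and of the initial condition.
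\end{enumerate}
\end{proposition}

\begin{proof}
Let $x$ be any $\al$-H\"older path, and set $\eta_r=B(r,x_r,\ga_r)$ and $\tilde x_{st}=\mu_{st}(x_s)+\int_s^t\eta_r\,dr$. Expand $\psi_t$ to first order at $\mu_{st}(x_s)$ and use \eqref{eq:M}. For $r\in[s,t]$, the quantities $\dot\psi_r(x_s)$ and $\nabla\psi_t(\mu_{st}(x_s))$ differ from $\dot\psi_r(x_r)$ and $\nabla\psi_r(x_r)$ by $O(h^\al)$. We obtain
\begin{equation}\label{eq:onestep}
\psi_t(\tilde x_{st})=\psi_s(x_s)+\int_s^t\big[\dot\psi_r(x_r)+\nabla\psi_r(x_r)\cdot\eta_r\big]\,dr+O(h^\beta).
\end{equation}
If $x$ satisfies \eqref{eq:davie}, then it is $\al$-H\"older and $\tilde x_{st}=x_t+O(h^\beta)$. So \eqref{eq:chain} holds up to an error $O(h^\beta)$. This error is the increment of a path, and therefore vanishes. This proves (1).

Since $g_r\circ\mu_{sr}=g_r+O_0(h^\al)$, the components of $(\Xi,g)$ satisfy \eqref{eq:M}. Hence (1) shows that \eqref{eq:davie} implies \eqref{eq:ode}. Conversely, let $z$ solve \eqref{eq:ode} and set $x_t=\Xi_t^{-1}(z_t)$. Then $|\delta x_{st}|\le ch^\al$ by \eqref{eq:inv}, and \eqref{eq:onestep} applied to $\Xi$ reads $\Xi_t(\tilde x_{st})=z_t+O(h^\beta)$. Applying $\Xi_t^{-1}$ gives \eqref{eq:davie}. Finally, \eqref{eq:ode} is uniquely solvable by the Cauchy-Lipschitz theorem, its coefficient being bounded, measurable in $t$ and uniformly Lipschitz in $z$.
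\end{proof}

\section{The rough HJB equation}\label{sec:hjb}

\subsection{Test functions and viscosity solutions}
We use the test functions of \cite[Definition 4.9]{CHT}. The expansion of $\nabla\psi$ which gives a meaning to their equation \cite[Remark 4.10]{CHT} is written out as part of the definition.

\begin{definition}\label{def:test}
A function $\psi\in\cac^{\al,2}$ belongs to $\ct_\si$, with drift $\dot\psi\in\cac_b^{0,1}$, if
\begin{equation}\label{eq:grad}
\nabla\delta\psi_{st}=-\nabla(L^l_s\psi_s)\,\delta\zeta^l_{st}+O(h^{2\ka})
\end{equation}
locally uniformly in space, and if for all $y\in\R^m$ and $s\le t$,
\begin{equation}\label{eq:test}
\delta\psi_{st}(y)=\int_s^t\dot\psi_r(y)\,dr-\int_s^tL^k_r\psi_r(y)\,d\zeta^k_r .
\end{equation}
\end{definition}

By \eqref{eq:grad}, the integrand $Y^k_r=L^k_r\psi_r(y)$ is controlled, with $Y^{kl}_r=-L^k_rL^l_r\psi_r(y)$. So, given \eqref{eq:grad}, equation \eqref{eq:test} is equivalent to the locally uniform expansion
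\begin{equation}\label{eq:test2}
\delta\psi_{st}+L^k_s\psi_s\,\delta\zeta^k_{st}-L^k_sL^l_s\psi_s\,\zeta^{2;lk}_{st}=\int_s^t\dot\psi_r\,dr+O(h^\beta).
\end{equation}

\begin{definition}\label{def:visc}
An upper semicontinuous function $v:[0,T]\times\R^m\to\R$ is a rough viscosity subsolution of \eqref{eq:hjb} if $v(T,\cdot)\le G$ and if
\[
\dot\psi_s(y)+\max_{\pi\in\ck}H(s,y,\pi,\nabla\psi_s(y))\ge0
\]
whenever $\psi\in\ct_\si$ and $v-\psi$ has a local maximum at $(s,y)\in[0,T)\times\R^m$. A supersolution is a lower semicontinuous function satisfying both reverse inequalities, the second one at local minima. A rough viscosity solution is a function which is both.
\end{definition}

The next lemma shows that the chain rule \eqref{eq:chain} applies to every test function.

\begin{lemma}\label{lem:equiv}
Let $\psi\in\cac^{\al,2}$ satisfy \eqref{eq:grad}, and let $\dot\psi\in\cac_b^{0,1}$. Then \eqref{eq:test} is equivalent to \eqref{eq:M}.
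\end{lemma}

\begin{proof}
We show that the left hand sides of \eqref{eq:M} and \eqref{eq:test2} differ by $O(h^{3\ka})$. Let $y$ range over a bounded set, and put $e=\mu_{st}(y)-y=O(h^\ka)$. For $y'$ on the segment $[y,y+e]$ we have $e=\si^l_s(y')\,\delta\zeta^l_{st}+O(h^{2\ka})$. Hence \eqref{eq:grad} gives
\[
\nabla^2\psi_s(y')\,e=-\big[\nabla\delta\psi_{st}+(\nabla\si^l_s)^{\top}\nabla\psi_s\,\delta\zeta^l_{st}\big](y')+O(h^{2\ka}).
\]
On bounded sets the bracket has Lipschitz constant $O(h^\ka)$. Therefore $\nabla^2\psi_s(y')\,e=\nabla^2\psi_s(y)\,e+O(h^{2\ka})$. We may thus expand $\psi_s$ to second order and $\delta\psi_{st}$ to first order at $y$, which yields
\[
\psi_t(y+e)-\psi_s(y)=\delta\psi_{st}+\nabla\delta\psi_{st}\cdot e+\nabla\psi_s\cdot e+\tfrac12\,e\cdot\nabla^2\psi_s\,e+O(h^{3\ka}).
\]
By \eqref{eq:grad}, \eqref{eq:mu} and the second relation in \eqref{eq:chen},
\begin{align*}
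\nabla\delta\psi_{st}\cdot e&=-L^k_sL^l_s\psi_s\,\big(\zeta^{2;kl}_{st}+\zeta^{2;lk}_{st}\big)+O(h^{3\ka}),\\
\nabla\psi_s\cdot e+\tfrac12\,e\cdot\nabla^2\psi_s\,e&=L^k_s\psi_s\,\delta\zeta^k_{st}+L^k_sL^l_s\psi_s\,\zeta^{2;kl}_{st}+O(h^{3\ka}).
\end{align*}
Adding these two lines proves the claim.
\end{proof}

Conversely, the change of variables provides many test functions.

\begin{lemma}\label{lem:rich}
Let $\theta\in\cac_c^\infty(\R\times\R^m)$. Then $\psi_t=\theta(t,\Xi_t)$ belongs to $\ct_\si$, with drift
$\dot\psi_t=\partial_t\theta(t,\Xi_t)+\nabla\theta(t,\Xi_t)\cdot g_t$. Moreover, for $z=\Xi_t(y)$,
\begin{equation}\label{eq:transfer}
\dot\psi_t(y)+H(t,y,\pi,\nabla\psi_t(y))=\partial_t\theta(t,z)+\nabla\theta(t,z)\cdot\hat B(t,z,\pi)+\hat F(t,z,\pi).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:chart1}, \eqref{eq:comp1} and \eqref{eq:comp2} we have $\psi_t=O_3(1)$, $\delta\psi_{st}=O_2(h^\al)$ and $\dot\psi\in\cac_b^{0,1}$. By \eqref{eq:chart2}, the difference $\Delta_{st}=\Xi_t\circ\mu_{st}-\Xi_s$ is $O_1(h)$ and equals $\int_s^tg_r\,dr+O_0(h^\beta)$. It follows that
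\[
\psi_t\circ\mu_{st}-\psi_s=\theta(t,\Xi_s+\Delta_{st})-\theta(s,\Xi_s)
\]
is $O_1(h)$, and a first order expansion of $\theta$ gives \eqref{eq:M}. On the other hand, \eqref{eq:taylor} and $\delta\psi_{st}=O_2(h^\al)$ give
\[
\psi_t\circ\mu_{st}=\psi_t+L^l_s\psi_s\,\delta\zeta^l_{st}+O_1(h^{2\al}).
\]
Subtracting, we find $\delta\psi_{st}+L^l_s\psi_s\,\delta\zeta^l_{st}=O_1(h^{2\ka})$, which contains \eqref{eq:grad}. Lemma~\ref{lem:equiv} now shows that $\psi\in\ct_\si$. Relation \eqref{eq:transfer} follows from the definitions of $\hat B$ and $\hat F$.
\end{proof}

Our uniqueness proof uses only these test functions. They have compact support, so it is unaffected if one requires global bounds in Definition~\ref{def:test}.

\subsection{The value function}

\begin{theorem}\label{thm:exist}
Under Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coef}, the function $V$ defined by \eqref{eq:V} is bounded and continuous, and it is a rough viscosity solution of \eqref{eq:hjb}.
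\end{theorem}

\begin{proof}
\emph{Step 1: Continuity.} Boundedness is clear. By Proposition~\ref{prop:ode}, $V(s,y)$ is the supremum of $\int_s^T\hat F(r,z_r,\ga_r)\,dr+\hat G(z_T)$ over the solutions of \eqref{eq:ode} with $z_s=\Xi_s(y)$. These solutions have bounded speed. By Gronwall's lemma, two of them with the same control, started from $(s,z)$ and $(s',z')$, stay within $c(|s-s'|+|z-z'|)$ of each other. Since $\hat F$ is bounded and Lipschitz in $z$, and $\hat G$ is uniformly continuous on bounded sets, $V$ is continuous.

\smallskip
\noindent\emph{Step 2: Viscosity inequalities.} Fix $(s,y)$ with $s<T$, and let $x$ be the solution started from $(s,y)$ with control $\ga$. The restrictions of a measurable control to $[s,t)$ and $[t,T]$ can be chosen independently. Taking first the supremum over the second one, we get
\[
V(s,y)=\sup_\ga\Big\{\int_s^tF(r,x_r,\ga_r)\,dr+V(t,x_t)\Big\}.
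\]
Let $\psi\in\ct_\si$ and set $\Gamma(r,x,\pi)=\dot\psi_r(x)+H(r,x,\pi,\nabla\psi_r(x))$. By Lemma~\ref{lem:equiv} the chain rule \eqref{eq:chain} holds for $\psi$, so that
\begin{equation}\label{eq:dpp}
0=\sup_\ga\Big\{\int_s^t\Gamma(r,x_r,\ga_r)\,dr+\big[(V-\psi)(t,x_t)-(V-\psi)(s,y)\big]\Big\}.
\end{equation}
Now $\Gamma$ is continuous, $\ck$ is compact, and $|x_r-y|\le ch^\al$ on $[s,t]$ uniformly in $\ga$. Hence
\[
\sup_\ga\int_s^t\Gamma(r,x_r,\ga_r)\,dr=h\max_{\pi\in\ck}\Gamma(s,y,\pi)+o(h).
\]
If $V-\psi$ has a local maximum at $(s,y)$, then for small $h$ the square bracket in \eqref{eq:dpp} is nonpositive for every $\ga$, and we deduce that $\max_\pi\Gamma(s,y,\pi)\ge0$. At a local minimum the bracket is nonnegative, and $\max_\pi\Gamma(s,y,\pi)\le0$. Finally $V(T,\cdot)=G$.
\end{proof}

\subsection{Uniqueness}
Both halves of the uniqueness proof come from the following lemma, which involves only the ordinary equation \eqref{eq:ode}. A step control is one which is constant on each interval of a finite partition.

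\begin{lemma}\label{lem:opt}
Let $A\subset\ck$ be nonempty and compact, let $\ell=\hat F$ or $\ell=-\hat F$, and let $u:[0,T]\times\R^m\to\R$ be upper semicontinuous. Assume that whenever $\theta$ is smooth and $u-\theta$ has a local maximum at $\xi\in[0,T)\times\R^m$, there is $\pi\in A$ with
\begin{equation}\label{eq:sub}
\partial_t\theta(\xi)+\nabla\theta(\xi)\cdot\hat B(\xi,\pi)+\ell(\xi,\pi)\ge0 .
\end{equation}
Fix $0\le t_0<t_1\le T$ and $z_0\in\R^m$. Let $\mathcal E$ be the closure of the set of pairs $\big(z_{t_1},\int_{t_0}^{t_1}\ell(r,z_r,\ga_r)\,dr\big)$, where $\ga$ is an $A$-valued step control and $z$ solves \eqref{eq:ode} from $(t_0,z_0)$. Then there is $(y,q)\in\mathcal E$ such that
\[
u(t_0,z_0)\le u(t_1,y)+q .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Approximate trajectories.} Set $\Lambda=(1,\hat B,\ell)$ and fix $\ep>0$. Consider the polygonal paths $r\mapsto(r,y_r,q_r)$, defined on some $[t_0,s]$ with $s\le t_1$ and started from $(t_0,z_0,0)$, whose velocity is almost everywhere within $\ep$ of $\Lambda(r,y_r,\ga_r)$ for some $A$-valued step control $\ga$. Let $R$ be the closure of the set of their endpoints. It is compact and contains $(t_0,z_0,0)$. We write its points as $(\xi',q)$, with $\xi'=(s,y)$.

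Let $D$ be a closed ball containing the unit balls around all these points $y$, and set $Q=[0,t_1]\times D$. Choose $\rho\in(0,1)$ such that, for every $\pi\in A$, the values of $\Lambda(\cdot,\pi)$ at two points of $Q$ at distance less than $\rho$ differ by at most $\ep$. Suppose that $(\xi',q)\in R$ with $s<t_1$, that $\xi\in Q$ with $|\xi-\xi'|<\rho$, and that $\pi\in A$. Then
\begin{equation}\label{eq:extend}
(\xi',q)+r\Lambda(\xi,\pi)\in R\qquad\text{for all small } r>0 .
\end{equation}
Indeed, each of our polygonal paths which ends close enough to $(\xi',q)$ can be continued for a fixed short time with control $\pi$ and velocity $\Lambda(\xi,\pi)$.

\smallskip
\noindent\emph{Step 2: Reaching time $t_1$.} For $n\ge1$, let $\xi=(t,z)$ and $(\xi',q)$ maximize the upper semicontinuous function
\[
\Theta=u(\xi)+q+\ep s-\frac n2|\xi-\xi'|^2
\]
over the compact set $Q\times R$. The maximum is at least $u(t_0,z_0)$, and $u$ is bounded above on $Q$. Hence $|\xi-\xi'|\to0$ as $n\to\infty$, and we take $n$ so large that $|\xi-\xi'|<\rho$.

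Suppose that $t<t_1$ and $s<t_1$. Then $u-\frac n2|\cdot-\xi'|^2$ has a local maximum at $\xi$, and \eqref{eq:sub} provides $\pi\in A$ with
\[
n(\xi-\xi')\cdot\big(1,\hat B(\xi,\pi)\big)+\ell(\xi,\pi)\ge0 .
\]
Keep $\xi$ fixed and move $(\xi',q)$ along the segment \eqref{eq:extend}. The derivative of $\Theta$ at $r=0$ is the left hand side above plus $\ep$, which contradicts maximality. Therefore $t=t_1$ or $s=t_1$.

\smallskip
\noindent\emph{Step 3: Conclusion.} Let $n\to\infty$ along a subsequence. By upper semicontinuity we obtain $(t_1,y,q)\in R$ with
\[
u(t_0,z_0)\le u(t_1,y)+q+\ep T .
\]
By Gronwall's lemma, each polygonal path of Step 1 stays within $c\ep$ of the exact trajectory with the same control, where $c$ does not depend on $\ep$. Thus $(y,q)$ lies within $c\ep$ of the compact set $\mathcal E$. It remains to let $\ep\to0$ along a subsequence and to use upper semicontinuity again.
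\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coef}. If $v$ is a subsolution and $w$ a supersolution of \eqref{eq:hjb} in the sense of Definition~\ref{def:visc}, then
\[
v\le V\le w\qquad\text{on }[0,T]\times\R^m .
\]
In particular, equation \eqref{eq:hjb} has exactly one rough viscosity solution, namely the value function $V$. No growth condition is imposed on $v$ or $w$.
\end{theorem}

\begin{proof}
Let $V^{\mathrm{st}}$ be defined as in \eqref{eq:V}, but with step controls only. Set $\hat v(t,z)=v(t,\Xi_t^{-1}(z))$, and define $\hat w$ and $\hat V^{\mathrm{st}}$ in the same way. We claim that $\hat v\le\hat V^{\mathrm{st}}\le\hat w$. At time $T$ this is the terminal condition, so let $t_0<T$.

\smallskip
\noindent\emph{Step 1: Subsolutions.} Let $\hat v-\theta$ have a local maximum at $(t,z)$, with $\theta$ smooth and $t<T$. After a cutoff we may assume that $\theta$ has compact support. Then $v-\theta(\cdot,\Xi)$ has a local maximum at $(t,\Xi_t^{-1}(z))$. By Lemma~\ref{lem:rich}, inequality \eqref{eq:sub} holds with $\ell=\hat F$ for some $\pi\in\ck$. We apply Lemma~\ref{lem:opt} with $u=\hat v$, $A=\ck$ and $t_1=T$. Since $\hat v(T,\cdot)\le\hat G$ and $\hat G$ is continuous, we get
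\[
\hat v(t_0,z_0)\le\max_{(y,q)\in\mathcal E}\{\hat G(y)+q\}=\hat V^{\mathrm{st}}(t_0,z_0).
\]

\noindent\emph{Step 2: Supersolutions.} A local maximum of $-\hat w-\theta$ is a local minimum of $\hat w-(-\theta)$. By Lemma~\ref{lem:rich} again, at such a point with $t<T$ inequality \eqref{eq:sub} holds with $\ell=-\hat F$ for every $\pi\in\ck$. So Lemma~\ref{lem:opt} applies to $u=-\hat w$ and $A=\{\pi\}$, in which case $\mathcal E$ is a single point. Along any solution $z$ of \eqref{eq:ode} with constant control $\pi$, it gives
\[
\hat w(t_0,z_{t_0})\ge\int_{t_0}^{t_1}\hat F(r,z_r,\pi)\,dr+\hat w(t_1,z_{t_1}).
\]
We add these inequalities over the intervals of a step control and use $\hat w(T,\cdot)\ge\hat G$. This yields $\hat w\ge\hat V^{\mathrm{st}}$.

\smallskip
\noindent\emph{Step 3: Conclusion.} We have shown that $v\le V^{\mathrm{st}}\le w$. By Theorem~\ref{thm:exist} we may take $v=w=V$, so that $V=V^{\mathrm{st}}$. The theorem follows.
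\end{proof}

\begin{remark}\label{rem:statement}
Theorem~\ref{thm:main} departs from the wording of the first version of \cite{CHT} in three places. None of these changes can be dropped.
\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\alph*)}]
\setlength\itemsep{.05in}
\item There, a solution is required to be a controlled path with values in the continuous functions. Such a path is continuous in $(t,y)$, so Theorem~\ref{thm:main} contains uniqueness in that class. Existence in that class can fail. Take $m=d=1$, $\zeta_t=t$, $\si=1$ and $B=F=0$. The only solution is $G(y+T-t)$, which need not be H\"older in time when $G$ is merely bounded and continuous.
\item There, the value is defined through controls satisfying $W_2(\ga_s,\ga_t)\le Lh^\ep$, with $L$ and $\ep$ fixed. This value need not solve \eqref{eq:hjb}. Take $\si=B=G=0$, let $\ck$ be the set of all probability measures on $[-1,1]$, and let $F(t,y,\pi)=(t-T/2)\int a\,\pi(da)$. Then $V(0,y)=\int_0^T|t-T/2|\,dt$. The means of the constrained controls lie in a compact set of continuous functions with values in $[-1,1]$. None of these functions equals $\operatorname{sign}(t-T/2)$ almost everywhere, so the constrained value at time $0$ is strictly smaller.
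\item There, continuity of $F$ in time is used but not stated. If $\si=B=G=0$ and $F=\mathbf 1_{\{t=T/2\}}$, then $V=0$, and the test function $\psi=0$ violates the supersolution inequality at time $T/2$.
\end{enumerate}
The revised version of \cite{CHT} already makes changes (b) and (c). It also takes $\ck$ convex and $F$ concave in the control, in order to obtain an optimal control. Theorem~\ref{thm:main} needs neither assumption.
\end{remark}

\end{document}
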